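\documentclass{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Likelihood Decompositions]
{Likelihood Decompositions, Log-Concave Densities, and the Optimality of Linear Cuts into Many Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{CN} compared the pseudo-volume of a density with those of its mixture components, and used Gaussian mixture fitting in place of a search for the best decomposition. We prove that for every log-concave density, a Gaussian mixture fit is optimal up to a universal factor. Among all decompositions carrying a given amount of Shannon information, the one induced by the maximum likelihood mixture of spherical Gaussians has, within that factor, the least cut energy, the largest Wasserstein separation and, after whitening, the largest logarithmic reduction of pseudo-volume. Its class probabilities are a softmax of affine functions, so the first statement is a many-part analogue of the Kannan--Lov\'asz--Simonovits hyperplane theorem. That statement extends to mixtures of $k$ log-concave densities at a cost of $2\log k$ nats. The main external input is the recent logarithmic Sobolev inequality for subgaussian log-concave measures. Finally, we give applications to clustering, least-perimeter partitions and Bayesian estimation.
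\end{abstract}

\maketitle

\section{Introduction}

\citet{CN} studied how much is gained by writing a density $f$ on $\R^d$ as a mixture
\[
f=\alpha_1g_1+\cdots+\alpha_mg_m .
\]
Their yardstick is the \emph{pseudo-volume} $|\Sigma_f|^{1/2}$, the square root of the determinant of the covariance matrix. They call $f$ \emph{$\mathcal M$-decomposable} if some mixture satisfies $\sum_i|\Sigma_{g_i}|^{1/2}<|\Sigma_f|^{1/2}$, and they show that no elliptical unimodal density has this property. For clustering, they would like to find the best decomposition. They consider this infeasible and fit Gaussian mixtures instead. They also expect difficulties when the clusters are not elliptical.

This raises a basic question. A density can be decomposed into any number of parts, along boundaries of any shape. How much is lost by using a Gaussian mixture fit, when the density is neither Gaussian nor elliptical?

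In this paper, we show that for log-concave densities at most a universal factor is lost. We measure the size of a decomposition by the mutual information $I$ between a point and its label, which equals $\log m$ for a partition into $m$ equal parts. We judge it by three criteria:
\begin{itemize}
\item the \emph{cut energy} $J$, a smooth counterpart of the squared perimeter;
\item the mean squared Wasserstein distance $T$ from the components to $f$;
\item the mean logarithmic reduction $G$ of pseudo-volume.
\end{itemize}
Fit to $f$, by maximum likelihood, a location mixture of Gaussians with covariance $\mathbf I_d/t$, and label each point according to its posterior probabilities. Call this decomposition $\cD_t$. As $t$ varies, its information takes every positive value. We prove that \emph{every} decomposition $\cD$ with the same information as $\cD_t$ satisfies
\begin{equation}\label{eq:main}
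J(\cD_t)\le C\,J(\cD),\qquad T(\cD)\le C\,T(\cD_t),\qquad G(\cD)\le C\,G(\cD_t),
\end{equation}
where for the last inequality $f$ is first whitened (Theorems~\ref{th:energy} and~\ref{th:volume}). The constant $C$ does not depend on the density, the dimension or the level of information. A version of the first inequality holds for multimodal densities too.

The closest earlier statement concerns two parts. \citet{KLS} conjectured that the best bisection of a log-concave density is a hyperplane, up to a universal factor. This was recently proved by \citet{BKL}, \citet{SZ} and \citet{BK}. For many parts, \citet{MN} showed that flat interfaces are exactly optimal for the Gaussian density when $m\le d+1$. The multiway Cheeger inequalities of \citet{LOT} need no convexity, but they lose factors that grow with the number of parts. The log-odds of $\cD_t$ are affine, so Eq~\eqref{eq:main} says that soft linear cuts are near-optimal for each log-concave density at each level of information.

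With many parts, the optimum is no longer determined by the covariance matrix. Every decomposition of the standard Gaussian has between-component variance at most $2I$. A vector of $d\ge3$ independent standard exponentials has the same covariance, yet labelling it by its largest coordinate gives $I=\log d$ and between-component variance at least $(\log d-1)^2$. A near-optimal decomposition must therefore adapt to the tails of $f$.

The fit that we use is the nonparametric maximum likelihood estimator of \citet{KW}, at the population level. It is also the optimal test channel of rate--distortion theory. Its optimality condition is classical \citep{Csiszar,Lindsay}, and the resulting threshold on the covariance of a component is familiar from deterministic annealing \citep{Rose}. We read this condition as saying that every component is subgaussian, and we observe that the components inherit log-concavity. Such densities satisfy a dimension-free logarithmic Sobolev inequality, conjectured by \citet{Bizeul} and proved in the preprint of \citet{OpenAI}. We use that theorem as a black box, through a single constant $K$. With Bizeul's earlier bound in its place, our arguments hold with $K=O(\sqrt d)$.

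Proving inequalities by conditioning on an auxiliary observation is the idea of localization \citep{Eldan13,CE,LZ}, and its information cost was studied by \citet{Eldan20}. For log-concave densities the observation is usually the point plus Gaussian noise, whereas we use the likelihood label. To our knowledge, this use of the label, the energy estimate of Lemma~\ref{lm:energy}, and the comparisons in Eq~\eqref{eq:main} are new.

Section~\ref{sec:theory} develops the theory and Section~\ref{sec:applications} applies it. The statements of the applications can be read with only the definitions and Theorems~\ref{th:energy} and~\ref{th:volume}. The appendix states the results that we quote and contains two deferred proofs. The letters $c$ and $C$ denote positive universal constants, whose values may change.

\section{Optimal Decompositions in $d$-Dimensional Space}\label{sec:theory}

\subsection{Extensions from Finite Mixtures}
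Throughout, $f$ is a density on $\R^d$ with finite second moments, and $X$ has density $f$. We write $\mu_g$ and $\Sigma_g$ for the mean and covariance of a density $g$, $KL$ for the Kullback--Leibler divergence, and $W_2$ for the quadratic Wasserstein distance. It is convenient to allow infinitely many components.

\begin{definition}[Decomposition]
A \emph{decomposition} $\cD$ of $f$ is a random label $Y$, with law $\alpha$ on a standard Borel space, such that $(X,Y)$ has a density $f(x)\,r(x,y)$ with respect to $dx\,\alpha(dy)$. Its \emph{components} are the conditional densities $g_y=r(\cdot,y)f$, so that $f=\int g_y\,\alpha(dy)$.
\end{definition}

\begin{definition}[Criteria]
The \emph{information}, \emph{cut energy}, \emph{transport separation} and \emph{pseudo-volume gain} of $\cD$ are
\begin{align*}
I&=\E\,KL(g_Y\,\|\,f)=I(X;Y), &
J&=4\iint|\nabla_x\sqrt{r(x,y)}|^2f(x)\,dx\,\alpha(dy),\\
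T&=\E\,W_2^2(g_Y,f), &
G&=\E\log\frac{|\Sigma_f|^{1/2}}{|\Sigma_{g_Y}|^{1/2}} .
\end{align*}
We set $J=\infty$ unless $\sqrt{r(\cdot,y)}$ is locally Lipschitz for almost every $y$. The \emph{within-variance} and \emph{between-variance} are
\[
D=\E\tr\Sigma_{g_Y},\qquad B=\E|\mu_{g_Y}-\mu_f|^2=\tr\Sigma_f-D .
\]
\end{definition}

For a finite mixture with class probabilities $p_i=\alpha_ig_i/f$, we have
\[
J=\int\sum_i\frac{|\nabla p_i|^2}{p_i}\,f .
\]
This is small when the class probabilities change only where there is little mass. It is the information regularizer of \citet{CJ}, and Theorem~\ref{th:hard} makes its relation to perimeter precise. The quantity $B$ is the $k$-means criterion, and $B\le T$. The quantity $G$ is the affine invariant criterion of \citet{SS}. It also underlies the Kullback--Leibler theorem of \citet{CN}.

\subsection{Likelihood Decompositions}
For $t>0$ and a probability measure $q$ on $\R^d$, put
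\[
M_{t,q}(x)=\int e^{-t|x-z|^2/2}\,q(dz),\qquad
\ell_t(q)=-\int f\log M_{t,q},\qquad L(t)=\inf_q\ell_t(q).
\]
Minimizing $\ell_t$ is a convex problem. It amounts to fitting a mixture of Gaussians with covariance $\mathbf I_d/t$ by maximum likelihood.

\begin{definition}[Likelihood Decomposition]
Let $q_t$ minimize $\ell_t$. The \emph{likelihood decomposition} $\cD_t$ of precision $t$ has a label $Z_t$ with law $q_t$, and
\[
r_t(x,z)=\frac{e^{-t|x-z|^2/2}}{M_{t,q_t}(x)} .
\]
Its criteria are denoted by $I_t,J_t,T_t,G_t,D_t$ and $B_t$.
\end{definition}

The components $g_z=r_t(\cdot,z)f$ add up exactly to $f$, and in general they are not Gaussian. Cancelling the factor $e^{-t|x|^2/2}$ gives the softmax form
\begin{equation}\label{eq:softmax}
\log r_t(x,z)=t\langle x,z\rangle-\tfrac t2|z|^2-\log\int e^{t\langle x,w\rangle-t|w|^2/2}\,q_t(dw).
\end{equation}
The next lemma shows that the definition makes sense.

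\begin{lemma}[Properties of the Fit]\label{lm:basic}
\leavevmode
\begin{enumerate}
\item[(a)] The minimizer $q_t$ exists and is unique. For every $z\in\R^d$ we have $\int r_t(x,z)f(x)\,dx\le1$, with equality for $q_t$-almost every $z$.
\item[(b)] We have $\E[X\,|\,Z_t]=Z_t$, and every random vector $\hat X$ defined jointly with $X$ satisfies
\begin{equation}\label{eq:RD}
I_t+\tfrac t2D_t=L(t)\le I(X;\hat X)+\tfrac t2\,\E|X-\hat X|^2 .
\end{equation}
In particular, $I_t\le tB_t/2$.
\item[(c)] $D_t$ is non-increasing in $t$. $I_t$ is non-decreasing and continuous, and it takes every positive value.
\item[(d)] For each $t$, there are finite decompositions with affine log-odds whose values of $(I,J,D)$ converge to $(I_t,J_t,D_t)$.
\end{enumerate}
\end{lemma}

These facts are essentially classical, and we defer their proof to Section~\ref{sec:proofBasic}.

\subsection{Log-Concave Densities}
A density is \emph{log-concave} if its logarithm is a concave function with values in $[-\infty,\infty)$. No symmetry is assumed. The class includes the uniform density on every convex body. We write $\Ent_g(h)=\int h\log h\;g-(\int hg)\log\int hg$.

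\begin{theorem}[Representation by Subgaussian Components]\label{th:rep}
For $q_t$-almost every $z$, the component $g_z$ of $\cD_t$ has the following properties.
\begin{enumerate}
\item[(a)] For all $\theta\in\R^d$,
\begin{equation}\label{eq:subg}
\int e^{\langle\theta,x-z\rangle}g_z(x)\,dx\le e^{|\theta|^2/(2t)} .
\end{equation}
Hence $\Sigma_{g_z}\preceq\mathbf I_d/t$, and every density $h$ with a finite mean satisfies
\begin{equation}\label{eq:mean}
KL(h\,\|\,g_z)\ge\tfrac t2\,|\mu_h-z|^2 .
\end{equation}
\item[(b)] If $f$ is log-concave, then so is $g_z$, and there is a universal constant $K$ such that
\begin{equation}\label{eq:LSI}
\Ent_{g_z}(u^2)\le\frac Kt\int|\nabla u|^2g_z,\qquad
W_2^2(h,g_z)\le\frac Kt\,KL(h\,\|\,g_z).
\end{equation}
Here $u\in L^2(g_z)$ is any locally Lipschitz function, and $h$ is any density with finite second moments.
\end{enumerate}
\end{theorem}

\begin{proof}
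Expanding the square gives
\[
r_t(x,z+\theta/t)=r_t(x,z)\,e^{\langle\theta,x-z\rangle-|\theta|^2/(2t)} .
\]
Eq~\eqref{eq:subg} is therefore Lemma~\ref{lm:basic}(a) at the point $z+\theta/t$. The covariance bound follows by expansion at $\theta=0$. The variational formula for $KL$ gives $KL(h\|g_z)\ge\langle\theta,\mu_h-z\rangle-|\theta|^2/(2t)$, and the choice $\theta=t(\mu_h-z)$ yields Eq~\eqref{eq:mean}.

The logarithm of a Laplace transform is convex, so Eq~\eqref{eq:softmax} is concave in $x$. Thus $g_z$ is log-concave whenever $f$ is. Let $V$ be the projection of $x-z$ on a unit vector, under $g_z$, and let $N$ be an independent standard normal variable. By Eq~\eqref{eq:subg},
\[
\E e^{tV^2/3}=\E e^{\sqrt{2t/3}\,NV}\le\E e^{N^2/3}=\sqrt3<2 .
\]
Theorem~\ref{th:quotedLSI} now applies with $a^2=3/t$, and gives Eq~\eqref{eq:LSI} with $K=3C_0$.
\end{proof}

\subsection{A Theorem on Cut Energy}

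\begin{theorem}[Inequality on Cut Energy]\label{th:energy}
Let $f$ be a mixture of $k\ge1$ log-concave densities on $\R^d$, and let $t>0$. If a decomposition $\cD$ of $f$ has $I(\cD)\ge I_t+2\log k$, then
\[
J_t\ \le\ 8t\,(I_t-I_{t/8})\ \le\ 32K\,J(\cD).
\]
In particular, if $f$ is log-concave, then $\cD_t$ minimizes the cut energy, up to the factor $32K$, among all decompositions with information at least $I_t$.
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lm:energy} below. For the second, it is enough to show that every decomposition and every $s>0$ satisfy
\begin{equation}
I(\cD)\le I_{2s}+2\log k+\frac K{4s}\,J(\cD). \tag{Claim 1}
\end{equation}
Indeed, the choice $s=t/16$ then gives $I_t-I_{t/8}\le4KJ(\cD)/t$.

We may assume that $J(\cD)<\infty$. Let $W\in\{1,\dots,k\}$ be a label such that the conditional densities $f_w$ of $X$ are log-concave. Given $(X,W)$, draw three labels independently:
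\begin{itemize}
\item the label $Y$ of $\cD$, using $X$ only;
\item the likelihood label $Z$ of $f$ with precision $2s$, using $X$ only;
\item the likelihood label $S$ of $f_W$ with precision $s$.
\end{itemize}
Put $\bar I=I(X;S\,|\,W)$ and $\bar D=\E|X-S|^2$. Both are finite, and $I(X;W,S)\le\log k+\bar I$.

Let $h_{W,S}$ be the conditional density of $X$ given $(W,S)$. These densities average to $f$, and they satisfy Eq~\eqref{eq:LSI} with constant $K/s$. Given $(W,S)$, the pair $(X,Y)$ has density $h_{W,S}(x)\,r(x,y)$. Therefore
\[
I(X;Y\,|\,W,S)=\E\int\Ent_{h_{W,S}}\big(r(\cdot,y)\big)\,\alpha(dy)
\le\frac Ks\iint|\nabla_x\sqrt r|^2f\,dx\,d\alpha .
\]
By the chain rule,
\[
I(\cD)\le I(X;W,S)+I(X;Y\,|\,W,S)\le\log k+\bar I+\frac K{4s}\,J(\cD).
\]
So (Claim 1) follows from
\begin{equation}
\bar I\le I_{2s}+\log k. \tag{Claim 2}
\end{equation}

Apply Eq~\eqref{eq:RD} to each $f_w$, with precision $s$ and $\hat X=Z$, and average over $w$. Since $I(X;Z\,|\,W)\le I(X,W;Z)=I_{2s}$, we obtain
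\[
\bar I+\tfrac s2\bar D\le I_{2s}+\tfrac s2D_{2s}.
\]
Next apply Eq~\eqref{eq:RD} to $f$, with precision $2s$ and $\hat X=S$:
\[
I_{2s}+sD_{2s}\le\log k+\bar I+s\bar D .
\]
Adding twice the first inequality to the second gives (Claim 2).
\end{proof}

The remaining lemma needs no log-concavity. It says that if the likelihood label has a large cut energy, then much of its information can be discarded at little cost in squared error.

\begin{lemma}[Energy of the Likelihood Decomposition]\label{lm:energy}
For every density with finite second moments and every $t>0$,
\[
J_t\le8t\,(I_t-I_{t/8}).
\]
\end{lemma}

\begin{proof}
Write $Z=Z_t$, $\bar z(x)=\E[Z\,|\,X=x]$ and $v=\E|Z-\bar z(X)|^2<\infty$. By Eq~\eqref{eq:softmax}, $\nabla_x\log r_t(x,z)=t\,(z-\bar z(x))$. Hence
\begin{equation}\label{eq:Jv}
J_t=t^2v .
\end{equation}

Let $Z'$ be a second copy of the label, conditionally independent of $Z$ given $X$. Conditioning on $X$ shows that
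\[
\E|Z-Z'|^2=2v,\qquad \E\Big|X-\frac{Z+Z'}2\Big|^2=D_t-\frac v2 .
\]
Put $U=\E[X\,|\,Z,Z']$. This predicts $X$ at least as well as $(Z+Z')/2$ does. By orthogonality,
\[
\E|U-Z|^2=D_t-\E|X-U|^2\ge v/2 .
\]
Apply Eq~\eqref{eq:mean} to the conditional density of $X$ given $(Z,Z')$, whose mean is $U$. Averaging gives $I(X;Z'\,|\,Z)\ge tv/4$. On the other hand,
\[
I_t=I(X,Z;Z')=I(Z;Z')+I(X;Z'\,|\,Z).
\]
It follows that $I(Z;Z')\le I_t-tv/4$.

Now draw a fresh point $X^*$ from $g_Z$, conditionally independent of $Z'$ given $Z$. Then $X^*$ has density $f$, and $\E[X^*\,|\,Z,Z']=Z$. By data processing and orthogonality,
\[
I(X^*;Z')\le I_t-tv/4,\qquad \E|X^*-Z'|^2=D_t+2v .
\]
Apply Eq~\eqref{eq:RD} to the pair $(X^*,Z')$, with precision $s=t/8$:
\[
I_s+\tfrac s2D_s\le I_t-\tfrac14tv+\tfrac s2D_t+sv .
\]
Since $D_s\ge D_t$, we conclude that $I_t-I_s\ge tv/8$. Together with Eq~\eqref{eq:Jv}, this proves the lemma and completes the proof of Theorem~\ref{th:energy}.
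\end{proof}

\subsection{A Theorem on Transport and Pseudo-Volume}
Components can differ from $f$ in location, in spread and in shape. The next theorem bounds all of these differences by what can be achieved through location alone.

\begin{theorem}[Inequalities on Transport and Pseudo-Volume]\label{th:volume}
Let $f$ be log-concave, let $t>0$, and let $\cD$ be a decomposition of $f$ with $I(\cD)\le I_t$.
\begin{enumerate}
\item[(a)] We have $T(\cD)\le\frac32KB_t\le\frac32KT_t$.
\item[(b)] If $\Sigma_f=\mathbf I_d$, then $G(\cD)\le C\,(I_t+B_t)$ and $I_t+B_t\le6\,G_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Criteria without a subscript refer to $\cD$.

(a) Draw the label $Y$ of $\cD$ and the label $Z=Z_t$ independently given $X$. Let $h_{Y,Z}$ be the conditional density of $X$ given both, and let $Z''$ have law $q_t$ and be independent of $(X,Y,Z)$. Given $Y$, the density $h_{Y,Z}$ averages to the corresponding component of $\cD$, while the likelihood component $g_{Z''}$ averages to $f$. The joint convexity of $W_2^2$ and Eq~\eqref{eq:LSI} give
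\[
T\le\E\,W_2^2(h_{Y,Z},g_{Z''})\le\frac Kt\,\E\log\frac{h_{Y,Z}(X)}{g_{Z''}(X)} .
\]
Split the logarithm at $g_Z(X)$. The first part is
\[
\E\log\frac{h_{Y,Z}(X)}{g_Z(X)}=I(X;Y\,|\,Z)\le I(X,Z;Y)=I\le I_t\le\tfrac t2B_t .
\]
Since $\E[X\,|\,Z]=Z$, the second part is
\[
\E\log\frac{g_Z(X)}{g_{Z''}(X)}=\tfrac t2\,\E\big(|X-Z''|^2-|X-Z|^2\big)=\tfrac t2\,\E|Z-Z''|^2=tB_t .
\]
This proves (a).

(b) In view of (a), the first inequality follows from
\begin{equation}
G\le C\,(T+I). \tag{Claim A}
\end{equation}
Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of the covariance of the component $g=g_Y$ of $\cD$, and put $\psi(\lambda)=\lambda-1-\log\lambda\ge0$. Since $\E\sum_j\lambda_j=d-B$,
\begin{equation}\label{eq:psi}
2G=B+\E\sum_j\psi(\lambda_j).
\end{equation}
Let $A$ be the constant of Theorem~\ref{th:quotedSlicing}, and put $\delta=(2\pi eA^2)^{-2}$. We treat the eigenvalues above and below $\delta$ separately.

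The ratio $\psi(\lambda)/(\sqrt\lambda-1)^2$ is bounded on $[\delta,\infty)$. Along the $j$th eigenvector, $g$ and $f$ have standard deviations $\sqrt{\lambda_j}$ and $1$. Every coupling therefore has mean squared displacement at least $(\sqrt{\lambda_j}-1)^2$ in that direction, as in \citet{Gelbrich}. Thus
\[
\sum_{\lambda_j\ge\delta}\psi(\lambda_j)\le C\,W_2^2(g,f).
\]

Let $F$ be the span of the eigenvectors with $\lambda_j<\delta$, and let $f_F$ and $g_F$ be the marginals on $F$. The density $f_F$ is log-concave with identity covariance, so $f_F\le A^{\dim F}$. The entropy of $g_F$ is at most that of the Gaussian with the same covariance. Hence
\[
KL(g\,\|\,f)\ge KL(g_F\,\|\,f_F)
\ge\frac12\sum_{\lambda_j<\delta}\log\frac1{2\pi eA^2\lambda_j}
\ge\frac14\sum_{\lambda_j<\delta}\log\frac1{\lambda_j}
\ge\frac14\sum_{\lambda_j<\delta}\psi(\lambda_j).
\]
Substituting both estimates in Eq~\eqref{eq:psi} gives $2G\le B+CT+4I$. As $B\le T$, this proves (Claim A).

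The second inequality follows from
\begin{equation}
B_t\le2G_t\quad\text{and}\quad I_t\le4G_t. \tag{Claim B}
\end{equation}
The arithmetic--geometric mean inequality and Jensen's inequality give
\[
2G_t\ge d\log(d/D_t)\ge d-D_t=B_t .
\]
If $t\le2$, then $I_t\le tB_t/2\le2G_t$. Suppose that $t>2$. Theorem~\ref{th:rep}(a) gives $D_t\le d/t$, so $2G_t\ge d\log t$. In Eq~\eqref{eq:RD}, take $\hat X=X+N/\sqrt t$ with $N$ an independent standard Gaussian vector. This yields
\[
I_t\le\tfrac d2\log(1+t)+\tfrac d2\le2d\log t\le4G_t ,
\]
which proves (Claim B).
\end{proof}

\begin{remark}
Elliptical unimodality cannot replace log-concavity in (a). Let $f$ be the equal mixture of $N(0,\mathbf I_d)$ and $N(0,4\mathbf I_d)$. This decomposition has $I\le\log2$ and $T\ge cd$. Yet $f$ satisfies Eq~\eqref{eq:subg} with $z=0$ and $t=1/4$, so all of its decompositions have $B\le8I$.
\end{remark}

\begin{remark}
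Part (a) contains the transport inequality of Theorem~\ref{th:quotedLSI} as its limit of vanishing information, so an input of that strength is unavoidable. Indeed, under the hypothesis of that theorem, $B\le Ca^2I$ for all decompositions. If $g/f$ is bounded, then the decomposition $f=\varepsilon g+(1-\varepsilon)h$ has $I=\varepsilon KL(g\|f)+O(\varepsilon^2)$ and $T\ge\varepsilon W_2^2(g,f)$. Now let $\varepsilon\to0$.
\end{remark}

\section{Applications Using Likelihood Decompositions}\label{sec:applications}

\subsection{Clustering: Volume and Distance}
\citet{CN} contrast clustering by volume with clustering by distance. Within a single log-concave cluster, the two optimal values agree up to constants.

\begin{corollary}[Volume and Distance]
Let $f$ be log-concave with $\Sigma_f=\mathbf I_d$. Let $G^*(h)$ and $B^*(h)$ be the suprema of $G$ and $B$ over all decompositions with $I\le h$. Then
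\[
\tfrac12B^*(h)\le G^*(h)\le C\,B^*(h)\qquad\text{for }0<h\le d .
\]
Moreover, any $m\ge2$ mixture components $g_1,\dots,g_m$ of $f$ satisfy
\[
|\Sigma_f|^{1/2}\le e^{C\{\log m+B^*(\log m)\}}\sum_{i=1}^m|\Sigma_{g_i}|^{1/2}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from Eq~\eqref{eq:psi}. Choose $t$ with $I_t=h$. If $t\le2$, then $h\le B_t$. If $t>2$, then $B_t\ge d-d/t\ge h/2$. In both cases Theorem~\ref{th:volume}(b) gives the upper bound. For the last assertion, note that $I\le\log m$ and
\[
\sum_i|\Sigma_{g_i}|^{1/2}\ge\prod_i|\Sigma_{g_i}|^{\alpha_i/2}=e^{-G}|\Sigma_f|^{1/2},
\]
and apply Theorem~\ref{th:volume}(b) with $I_t=\log m$.
\end{proof}

Thus a pseudo-volume gain far above both the information used and the whitened $k$-means value certifies that a population is not one log-concave cluster.

\subsection{Least-Perimeter Partitions}
We now pass from soft labels to sets. The \emph{perimeter} $\Per_f(A)$ of a Borel set is the infimum of $\liminf_l\int|\nabla u_l|f$ over all locally Lipschitz functions $0\le u_l\le1$ that converge $f$-almost everywhere to the indicator of $A$. A \emph{power diagram} is a locally finite partition, up to a null set, into the convex cells on which one of a family of affine functions is the largest.

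\begin{theorem}[Inequality on Perimeters]\label{th:hard}
Let $f$ be log-concave and suppose that $I_t>0$. Equip $\R^{dn}$ with the product density $f_n=f^{\otimes n}$, and put $m=e^{nI_t}$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Any countable family of disjoint Borel sets, each of probability at most $1/m$ and together of probability at least $1/2$, has total perimeter at least $c\sqrt{nJ_t}$.
\item[(b)] There is a power diagram of total perimeter at most $4\sqrt{nJ_t}$ in which the cells of probability at most $1/m$ have total probability $1-o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofHard}. For high powers of any convex body, and at every exponential rate of subdivision, convex cells are therefore optimal in this sense up to a factor independent of the body and the rate.

\subsection{Bayesian Estimation}
Regard $X$ as a parameter with prior $f$, and $Y$ as the outcome of an experiment. Then $D$ is the Bayes risk under squared error, and $J$ is the prior mean of the trace of the Fisher information matrix. The van Trees inequality bounds $D$ from below using $J$ and the Fisher information of the prior \citep{GL}. \citet{ALPC} gave bounds for log-concave priors that use its variance instead. The following bound is sharp, up to a universal factor in $J$, for each log-concave prior separately.

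\begin{corollary}[Fisher Information Needed for a Given Risk]
Let the prior $f$ be log-concave, and let $t>0$. The infimum $J^*$ of $J$ over all experiments with Bayes risk at most $D_t$ satisfies
\[
\frac t{4K}\,(I_t-I_{t/8})\le J^*\le8t\,(I_t-I_{t/8}).
\]
\end{corollary}

\begin{proof}
If $D\le D_t$, then Eq~\eqref{eq:RD} with $\hat X=\E[X\,|\,Y]$ gives $I\ge I_t$. The lower bound now follows from Theorem~\ref{th:energy}. The experiment $Y=Z_t$ gives the upper bound.
\end{proof}

By Eq~\eqref{eq:RD}, $(D_t,I_t)$ is the point of slope $-t/2$ on the rate--distortion curve of the prior. That curve therefore determines $J^*$ up to a universal factor.

\section{Conclusion}

We have shown that one convex problem, the maximum likelihood fit of a spherical Gaussian mixture, yields near-optimal decompositions of every log-concave density at every level of information. This holds for cut energy, for transport separation and, after whitening, for pseudo-volume gain. The reason is that the fit leaves components that are both subgaussian and log-concave, and such components admit no cheap further cut.

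The scope of the results should be kept in mind. They concern populations rather than samples. They compare decompositions of equal information rather than with equal numbers of components. They optimize the logarithmic gain $G$, and only bound the unweighted sum of pseudo-volumes. Finally, our theorem on hard partitions is restricted to high product powers. We have not settled whether convex cells are near-optimal for partitioning a single log-concave density into exactly $m$ equal parts.

\section{Appendix}

\subsection{Quoted Results}
Besides textbook facts, we use the following three theorems.

\begin{theorem}[\citealp{OpenAI}, Theorem 1.1 and its corollary]\label{th:quotedLSI}
There is a universal constant $C_0$ with the following property. Let $g$ be a centred log-concave density on $\R^d$ such that $\int e^{\langle x,\theta\rangle^2/a^2}g(x)\,dx\le2$ for all unit vectors $\theta$. Then
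\[
\Ent_g(u^2)\le C_0a^2\int|\nabla u|^2g,\qquad W_2^2(h,g)\le C_0a^2KL(h\,\|\,g)
\]
for all smooth compactly supported $u$ and all densities $h$ with finite second moments.
\end{theorem}

The first inequality extends to locally Lipschitz $u\in L^2(g)$ by truncation, cutoff and mollification.

\begin{theorem}[\citealp{KL}]\label{th:quotedSlicing}
There is a universal constant $A\ge1$ such that, for every $n$, every log-concave density on $\R^n$ with identity covariance is bounded by $A^n$.
\end{theorem}

This is the slicing theorem in its functional form, which goes back to \citet{Ball}. It is used only in Theorem~\ref{th:volume}(b).

\begin{theorem}[\citealp{BL}; \citealp{Milman}]\label{th:quotedIso}
Suppose that a log-concave density $g$ satisfies $\Ent_g(u^2)\le\lambda\int|\nabla u|^2g$ for all smooth compactly supported $u$. Then every Borel set $A$ of probability $p\le1/2$ satisfies
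\[
\Per_g(A)\ge c\,\lambda^{-1/2}\,p\sqrt{\log(1/p)} .
\]
\end{theorem}

The result is usually stated for Minkowski content, and the co-area inequality transfers it to $\Per_g$. It is used only in Theorem~\ref{th:hard}(a).

\subsection{Proof of Lemma~\ref{lm:basic}}\label{sec:proofBasic}
(a) We have $0\le L(t)\le\ell_t(\delta_0)<\infty$. A minimizing sequence has a subsequence converging vaguely to a measure $q$ of mass at most one. Along it, the functions $M$ converge pointwise. Since $-\log M\ge0$, Fatou's lemma gives $\ell_t(q)\le L(t)$. Hence $q\ne0$, and its mass is one, because otherwise normalizing it would lower $\ell_t$ further.

By strict concavity of the logarithm, two minimizers have the same $M$ on a set of positive Lebesgue measure. By analyticity they have the same $M$ everywhere, and taking Fourier transforms shows that they coincide.

For $0<\varepsilon\le1/2$, comparison of $q_t$ with $(1-\varepsilon)q_t+\varepsilon\delta_z$ gives
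\[
\int\varepsilon^{-1}\log\{1-\varepsilon+\varepsilon r_t(x,z)\}\,f(x)\,dx\le0 .
\]
The factor multiplying $f$ is at least $-2$. Letting $\varepsilon\to0$, Fatou's lemma yields $\int r_t(x,z)f(x)\,dx\le1$. The average of these integrals under $q_t$ is one, so equality holds $q_t$-almost everywhere.

(b) Let $q$ be the law of $\hat X$, and let $\pi_x$ be its conditional law given $X=x$. The Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
KL(\pi_x\,\|\,q)+\frac t2\int|x-z|^2\,\pi_x(dz)\ge-\log M_{t,q}(x),
\end{equation}
with equality when $\pi_x(dz)\propto e^{-t|x-z|^2/2}q(dz)$. Integrating against $f$ gives the inequality in Eq~\eqref{eq:RD}, with equality for $\hat X=Z_t$. Replacing $Z_t$ by $\E[X\,|\,Z_t]$ does not increase the information, and it strictly lowers the squared error unless the two coincide. So they coincide, and $D_t=\E|X-Z_t|^2$. The choice $\hat X=\mu_f$ gives $I_t\le tB_t/2$.

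(c) For $s<t$, two applications of Eq~\eqref{eq:RD} give
\[
\tfrac s2(D_s-D_t)\le I_t-I_s\le\tfrac t2(D_s-D_t).
\]
Both monotonicity statements follow. Also $I_t\le t\tr\Sigma_f/2\to0$ as $t\to0$.

Theorem~\ref{th:rep}(a), whose proof uses only (a), gives $D_t\le d/t$. So the event $|X-Z_t|^2\le2d/t$ has probability at least $1/2$. Under the product of the marginal laws its probability tends to zero as $t\to\infty$, because $X$ has a density. By data processing, $I_t\to\infty$.

For continuity, suppose that $s_n\to t>0$ and that probability measures $q^{(n)}$ converge weakly to $q_t$. Let $\pi^{(n)}_x(dz)\propto e^{-s_n|x-z|^2/2}q^{(n)}(dz)$. For each $x$, the normalizing constant and the first two moments of $\pi^{(n)}_x$ converge. By tightness, $-\log M_{s_n,q^{(n)}}(x)$ is at most a fixed multiple of $1+|x|^2$. The equality case of Eq~\eqref{eq:gibbs} and dominated convergence therefore give
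\begin{equation}\label{eq:limits}
\begin{gathered}
\E\,KL(\pi^{(n)}_X\,\|\,q^{(n)})\to I_t,\qquad
\E\int|X-z|^2\,\pi^{(n)}_X(dz)\to D_t,\\
s_n^2\,\E\tr\operatorname{Cov}(\pi^{(n)}_X)\to J_t .
\end{gathered}
\end{equation}
By (b), $L$ is a finite infimum of affine functions on $(0,\infty)$, and so it is continuous. The argument of (a) then shows that every vague limit point of $q_{s_n}$ is $q_t$. We may thus take $q^{(n)}=q_{s_n}$ in Eq~\eqref{eq:limits}, and obtain $I_{s_n}\to I_t$.

(d) Take $s_n=t$ and finitely supported $q^{(n)}\to q_t$, and draw the label from $\pi^{(n)}_X$. The first two quantities in Eq~\eqref{eq:limits} are upper bounds for the $I$ and $D$ of this decomposition, and the third is its $J$. By (b), $I+tD/2\ge I_t+tD_t/2$. Hence $I$ and $D$ converge as well. \qed

\subsection{Proof of Theorem~\ref{th:hard}}\label{sec:proofHard}
Since $I_t>0$, the measure $q_t$ is not a point mass, and $J_t>0$ by Eq~\eqref{eq:Jv}. In this proof, $X$ has density $f_n$.

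(a) Put $s=t/8$ and $\Delta=I_t-I_s$. Lemma~\ref{lm:energy} gives $s\Delta\ge J_t/64>0$. Label the $n$ blocks of $X$ independently by $\cD_s$, and call the joint label $Z$. Its components $g_z$ are log-concave. By tensorization, they satisfy the logarithmic Sobolev inequality with constant $K/s$.

Let $A_j$ be the given sets, and put $p_j(z)=\int_{A_j}g_z$. Call $A_j$ \emph{heavy} for $z$ if $p_j(z)>e^{-n\Delta/3}$. For each $z$ there are at most $e^{n\Delta/3}$ heavy sets, so their union has $f_n$-probability at most $e^{n\Delta/3-nI_t}$. By the law of large numbers, $g_Z(X)\le e^{n(I_s+\Delta/3)}f_n(X)$ with probability $1-o(1)$. The probability that $X$ lies in a set that is heavy for $Z$ is therefore at most $o(1)+e^{-n\Delta/3}$.

For large $n$, the sets that are not heavy thus satisfy $\E\sum_{j\text{ not heavy}}p_j(Z)\ge1/4$. Since $f_n=\E g_Z$, Fatou's lemma and Theorem~\ref{th:quotedIso} give
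\[
\sum_j\Per_{f_n}(A_j)\ge c\sqrt s\;\E\!\!\sum_{j\text{ not heavy}}\!\!p_j(Z)\sqrt{\log\frac1{p_j(Z)}}
\ge\frac c4\sqrt{\frac{ns\Delta}3}\ge c'\sqrt{nJ_t}.
\]

(b) Choose $t'$ with $I_{t'}>I_t$, and then $0<\varepsilon<1$ with $\varepsilon J_{t'}\le J_t$. Label $\lfloor\varepsilon n\rfloor$ blocks by $\cD_{t'}$ and the others by $\cD_t$, independently. Call the joint label $Z$ and its law $q$. By Eq~\eqref{eq:softmax}, this decomposition of $f_n$ has the form
\[
r(x,z)=\exp\{\langle a(z),x\rangle+b(z)-\phi(x)\},
\]
with $\phi$ smooth and $\int r(x,z)\,q(dz)=1$ for all $x$. Its cut energy is
\[
J=\E\big|a(Z)-\E[a(Z)\,|\,X]\big|^2\le2nJ_t .
\]
By the law of large numbers, $r(X,Z)>nm$ with probability $1-o(1)$.

We round the labels by the Poisson representation of \citet{LE}. Let $(z_j,\tau_j)$ be a Poisson process with intensity $q(dz)\,d\tau$, where $\tau>0$. Put
\[
S(x)=\min_j\frac{\tau_j}{r(x,z_j)},
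\]
and let $A_j$ be the set on which $j$ is the unique minimizer. On any cube, $\sup_xr(x,z)$ is $q$-integrable, because an affine function is largest at a vertex. Hence, almost surely, only finitely many indices compete on each cube. Since $\phi$ cancels in the comparisons, the cells are cut out by affine inequalities.

For fixed $x$, the points $(z_j,\tau_j/r(x,z_j))$ form a Poisson process with intensity $r(x,z)\,q(dz)\,d\tau$. So the minimizer is almost surely unique, and the $A_j$ form a power diagram. Moreover, $S(x)$ is standard exponential, and it is independent of the winning label $z(x)$, whose law is $r(x,z)\,q(dz)$.

Put $w_z=r(\cdot,z)S$. A point $(z,\tau)$ added to the process would receive the cell $\{w_z>\tau\}$. The function $w_z$ is locally Lipschitz, with $\nabla w_z(x)=w_z(x)\{a(z)-a(z(x))\}$ almost everywhere. The Mecke formula \citep[Theorem 4.1]{LP} and the co-area inequality give
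\begin{align*}
\E\sum_j\Per_{f_n}(A_j)
&=\int\E\int_0^\infty\Per_{f_n}(\{w_z>\tau\})\,d\tau\,q(dz)\\
&\le\int\E\int|\nabla w_z|\,f_n\,dx\,q(dz)
=\E|a(Z)-a(Z')|\le\sqrt{2J}.
\end{align*}
Here $Z'$ is a conditionally independent copy of $Z$ given $X$. By Markov's inequality, the total perimeter is at most $4\sqrt{nJ_t}$ with probability at least $1/2$.

Finally, at most $m$ cells have probability greater than $1/m$. For each such cell $A_j$, the set $\{r(\cdot,z_j)>nm\}$ has probability at most $1/(nm)$, because $\int r(\cdot,z_j)f_n\le1$. These large cells therefore have total probability at most
\[
\frac1n+\int\mathbb I_{\{r(x,z(x))\le nm\}}\,f_n(x)\,dx .
\]
The expectation of the integral is the probability that $r(X,Z)\le nm$, which tends to zero. By Markov's inequality again, some realization of the diagram has both required properties. \qed

\end{document}
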